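# On the set of states where the Bellman method estimates the policy function slowly

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a strongly concave stochastic dynamic program, $n$ Bellman iterations estimate the value function with error $O(\beta^n)$, but the guarantee for the policy function is only $O(\beta^{n/2})$. We ask how many states pay for this square root. We consider strongly concave programs on $[0,1]^l$ in which states and decisions are strong complements, with a concave supermodular initial guess. The mean policy error is then $O(\beta^n)$. Moreover, for $1/2<a\le 1$, the states where the error is at least $\beta^{an}$ infinitely often form a set of Hausdorff dimension at most $l+1-1/a$. Both bounds are best possible for every $\beta$ and $l$. No differentiability or interiority is assumed, and for the mean bound concavity can be replaced by monotonicity. If $l=1$ and the value function is concave and Lipschitz, strong complementarity also makes piecewise linear interpolation first-order accurate for the policy in the mean.

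**Keywords:** Stochastic dynamic programming, policy error, supermodularity, Hausdorff dimension

**JEL Classification Numbers:** C61, C63

## 1 Introduction

Bellman iteration approximates the value function of a dynamic program at the rate $\beta^n$, where $\beta$ is the discount factor. Maldonado and Svaiter [9] showed that, if the return function is strongly concave, the associated policies $g_n$ converge uniformly to the optimal policy $g$ at the rate $\beta^{n/2}$. Their guarantee asks for twice as many iterations to obtain a digit of the policy as to obtain a digit of the value. It describes the worst state, and leaves open whether that state is typical.

We answer this question for programs on $X=[0,1]^l$ which are also supermodular, with a modulus $c>0$ of complementarity between the current state and the next one. Starting from the zero function, for every value $z$ of the shock we prove

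$$\int_X|g(x,z)-g_n(x,z)|\,dx\;\le\;\frac{l(4l+2)}{c}\,\frac{\|F\|_\infty}{1-\beta}\,\beta^{n+1},$$

where $F$ is the return function. For $1/2<a\le1$ we also prove

$$\dim_H\{x:\ |g(x,z)-g_n(x,z)|\ge\beta^{an}\text{ for infinitely many }n\}\;\le\; l+1-\frac1a .$$

Examples built from Cantor sets of steady states show that this dimension cannot be lowered. If $c=0$, every state can be slow.

The square-root estimate was studied further by Maldonado and Svaiter [10] and by Li [7], in the supremum norm. Santos and Vigo-Aguiar [12] obtained a policy error of the order of the mesh for piecewise linear interpolation, and Santos [11] bounded the policy error by Euler equation residuals. Both require second derivatives and interior solutions. Stachurski [13] bounded the loss of value caused by the computed policy.

Faster convergence of policies is known under other structures. Bray [2] derives it from ergodicity of the optimal process. Li and Stachurski [8] obtain a contraction in marginal utilities for the income fluctuation problem. We assume neither mixing nor an Euler equation. We know of no earlier estimate of the size of the set of slow states, nor of a mean bound of order $\beta^n$ for nonsmooth supermodular programs.

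Our proofs combine two existing ideas. The first is the lattice comparison of maximization problems, due to Topkis [15] and applied to dynamic programs by Amir, Mirman and Perkins [1] and Hopenhayn and Prescott [6]. The second is the argument of Crandall and Tartar [3], by which an order-preserving map that conserves the integral is nonexpansive in $L^1$. Here it is applied, in effect, to marginal values.

Section 2 sets out the model. Section 3 contains the two bounds and their sharpness, and Section 4 treats inexact computations. Section 5 concludes. All proofs are in the appendix.

## 2 The framework

The endogenous state lies in $X=[0,1]^l$. This set is ordered by coordinates, with join $\vee$, meet $\wedge$, largest element $\mathbf 1$ and unit vectors $\mathbf e_i$. The shock lies in a compact set $Z\subset\mathbb R^k$ and follows a Feller transition function $Q$. The feasible next states are $\Gamma(x,z)\subset X$, the return $F(x,y,z)$ is defined on the graph of $\Gamma$, and $\beta\in(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm.

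For $V\in C(X\times Z)$ let

$$\bar V(y,z)=\int_ZV(y,z')\,Q(z,dz'),\qquad \phi_V(x,y,z)=F(x,y,z)+\beta\bar V(y,z),$$

$$TV(x,z)=\max_{y\in\Gamma(x,z)}\phi_V(x,y,z),$$

and let $G_V(x,z)$ be the set of maximizers. The words *increasing* (in the weak sense), *concave* and *supermodular*, applied to such a $V$, refer to the variable $x$ for each fixed $z$. Recall that $f$ is supermodular if $f(x\vee x')+f(x\wedge x')\ge f(x)+f(x')$.

**Hypothesis 1.** $\Gamma$ is continuous with nonempty compact values, and $F$ is continuous.

Under this hypothesis $T$ is a $\beta$-contraction of $C(X\times Z)$. Its fixed point is the value function $v$, and $\|v\|\le\|F\|/(1-\beta)$ (see [14, Chapter 9]).

**Hypothesis 2 (strong complementarity).** If $y\in\Gamma(x,z)$ and $y'\in\Gamma(x',z)$, then $y\vee y'\in\Gamma(x\vee x',z)$ and $y\wedge y'\in\Gamma(x\wedge x',z)$. There is $c>0$ such that $F(x,y,z)-c\,x\cdot y$ is supermodular in $(x,y)$ for every $z$.

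**Hypothesis 3 (strong concavity).** For every $z$ the graph of $\Gamma(\cdot,z)$ is convex. There is $\eta>0$ such that $F(x,y,z)+(\eta/2)|x|^2$ is concave in $(x,y)$ for every $z$.

Hypotheses 1 and 3 are the assumptions of the main theorem of [9]. Hypothesis 2 is the additional one. Two standard examples satisfy it:

- The growth model $F=u(zf(x)-y)$, with $0\le y\le zf(x)\le 1$, when $zf'$ and $-u''$ are bounded below by positive constants. The function $f$ need not be concave.
- The investment model $F=R(x,z)-\frac c2|y-x|^2-\sum_iC_i(y_i-x_i)$, with $\Gamma\equiv X$, $R$ supermodular and each $C_i$ convex. The costs $C_i$ may have kinks.

Let $\mathcal S$ be the set of supermodular functions in $C(X\times Z)$. When $l=1$ it is the whole space. For an increasing $p$, put $\omega_p(z)=p(\mathbf 1,z)-p(0,z)$. The *variation* of $w\in C(X\times Z)$ is

$$[w]=\inf\Big\{\max_z\big(\omega_p(z)+\omega_q(z)\big):\ w=p-q,\ \ p,q\in C(X\times Z)\text{ increasing}\Big\}.$$

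This is a seminorm, possibly infinite. For $l=1$ and no shocks it is the total variation.

## 3 The main result

Policies need not be unique without Hypothesis 3, so we compare them by

$$E_{V,W}(x,z)=\max\{|y-y'|:\ y\in G_V(x,z),\ y'\in G_W(x,z)\}.$$

This function is upper semicontinuous, hence measurable. The first step is that the Bellman operator contracts the variation, and that the variation controls the policy linearly.

**Lemma 3.1** *Assume Hypotheses 1 and 2. Then $T\mathcal S\subset\mathcal S$ and $v\in\mathcal S$. For all $V,W\in\mathcal S$ and $z\in Z$,*

$$[TV-TW]\le\beta\,[V-W],\qquad \int_XE_{V,W}(x,z)\,dx\le\frac{l\beta}{c}\,[V-W].$$

Let $v_{n+1}=Tv_n$. Under Hypothesis 3, if $v_0$ is concave, then $v$ and all $v_n$ with $n\ge1$ are strongly concave with modulus $\eta$ [9, Lemma 3.1]. Thus $G_v$ and $G_{v_n}$ reduce to functions $g$ and $g_n$. Define the set of *slow states*

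$$S_a(z)=\{x\in X:\ |g(x,z)-g_n(x,z)|\ge\beta^{an}\text{ for infinitely many }n\}.$$

The main theorem of [9] shows that $S_a(z)$ is empty for $a<1/2$.

**The main theorem** *Assume Hypotheses 1, 2 and 3, let $v_0\in\mathcal S$ be concave, and fix $z\in Z$.*

*(i) For every $n\ge1$,*

$$\int_X|g(x,z)-g_n(x,z)|\,dx\le\frac{l(4l+2)}{c}\left(\frac{\|F\|}{1-\beta}+\|v_0\|\right)\beta^{n+1}.$$

*In particular, $|g(x,z)-g_n(x,z)|=o(n^2\beta^n)$ for almost every $x$.*

*(ii) For $1/2<a\le1$, the Hausdorff dimension of $S_a(z)$ is at most $l+1-1/a$.*

The constant in (i) does not involve $\eta$. In fact the mean rate extends to non-concave models, such as those of Dechert and Nishimura [4] when they satisfy Hypothesis 2, where the policy may jump.

**Theorem 3.2** *Assume Hypotheses 1 and 2, and let $v_0=0$. For all $n\ge0$ and $z\in Z$,*

$$\int_XE_{v,v_n}(x,z)\,dx\le\frac{l}{c}\,[v]\,\beta^{n+1}.$$

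*Moreover:*

*(i) if $F$ is increasing in $x$ and $\Gamma(x,z)\subset\Gamma(x',z)$ whenever $x\le x'$, then $[v]\le2\|F\|/(1-\beta)$;*

*(ii) if $\Gamma$ does not depend on $x$ and $F$ is $L$-Lipschitz in $x$, then $[v]\le lL$.*

Neither exponent in the main theorem can be improved, even without shocks.

**Theorem 3.3** *Fix $\beta\in(0,1)$ and $l\ge1$. In each case below there is a deterministic program with $\Gamma\equiv X$, satisfying Hypotheses 1, 2 and 3, which has the stated property for $v_0=0$.*

*(i) There is $C>0$ such that $|g(x)-g_n(x)|\ge C\beta^n$ for all $n\ge1$ and all $x$ with $x_1\le1/2$.*

*(ii) Given $1/2<a\le1$ and $0<d<2-1/a$, there is a compact set of Hausdorff dimension $l-1+d$ on which $|g-g_n|\ge\beta^{an}$ for all sufficiently large $n$.*

For $l=1$ the examples are

$$F(x,y)=-\frac12(y-x)^2+\frac\kappa\beta\int_0^x\big(s-\pi(s)\big)\,ds-P(x)+\beta P(y).\tag{1}$$

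Here $P(x)=\frac{1-\sqrt\beta}{2\beta}(1+x)^2$, $0<\kappa<(1-\sqrt\beta)^2$, and $\pi(s)=\max(K\cap[0,s])$ for a closed set $K\subset[0,1]$ containing $0$. Every point of $K$ is a steady state. A planner with a finite horizon drifts away from it, and the gaps of $K$ determine how fast.

**Remark** Supermodularity with $c=0$ is not enough. Take the function (1) used for Theorem 3.3(ii), and two shocks $z_0,z_1$, each followed by $z_1$ with certainty. Let the return be $F(x,y)$ at $z_1$ and $F(0,y)-\eta x^2/2$ at $z_0$. All hypotheses hold, except that $c=0$. At $z_0$ the policies equal $g_n(0)$ and $g(0)$ for every $x$. Since $0\in K$, we get $S_a(z_0)=X$, and $a$ may be any number in $(1/2,1]$.

## 4 Robustness of the mean error bound

Suppose now that the computation produces a sequence $(\tilde v_n)$ in place of $(v_n)$, and that the final maximization has a tolerance $\tau\ge0$. As in [9], let

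$$\widetilde G_n(x,z)=\{y\in\Gamma(x,z):\ \phi_{\tilde v_n}(x,y,z)\ge T\tilde v_n(x,z)-\tau\}.$$

Let $\widetilde E_n(x,z)$ be the largest distance between a point of $\widetilde G_n(x,z)$ and a point of $G_v(x,z)$.

**Proposition 4.1** *Assume Hypotheses 1 and 2, and let $\tilde v_n\in\mathcal S$ for all $n$. Then, for every $z$,*

$$\int_X\widetilde E_n(x,z)\,dx\le\frac{l\beta}{c}\,[v-\tilde v_n]+l\sqrt{8\tau/c}.$$

*If also $[\tilde v_{n+1}-T\tilde v_n]\le\varepsilon$ for all $n$, then*

$$[v-\tilde v_n]\le\beta^n[v-\tilde v_0]+\frac{\varepsilon}{1-\beta}.$$

**Remark** If $[v-\tilde v_n]$ is finite, Lemma 3.1 and the triangle inequality give $[v-\tilde v_n]\le[T\tilde v_n-\tilde v_n]/(1-\beta)$. This is a stopping rule in which the residual enters linearly.

Errors that are small in the supremum norm need not have small variation. The error of piecewise linear interpolation of a concave Lipschitz function does. Let $l=1$, let $1/h$ be an integer, and let $I_h$ denote linear interpolation in $x$ at the nodes $0,h,\dots,1$. The maximization over $y$ and the expectation are not discretized.

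**Theorem 4.2** *Let $l=1$ and assume Hypotheses 1 and 2. Suppose that $v(\cdot,z)$ is concave and $L$-Lipschitz for every $z$. If $\tilde v_0=0$ and $\tilde v_{n+1}=I_hT\tilde v_n$, then for all $n$ and $z$,*

$$\int_0^1\widetilde E_n(x,z)\,dx\le\frac{\beta L}{c}\left(\beta^n+\frac h{1-\beta}\right)+\sqrt{8\tau/c}.$$

At a kink of $v$ the uniform interpolation error can be of order $h$, so the estimates of [9] give a policy error of order $\sqrt h$. Theorem 4.2 recovers, in the mean, the order $h$ that [12] obtains for smooth interior problems.

## 5 Conclusions

In strongly concave programs with strong complementarity, the square root in the policy error bound is paid only on a small set of states. The mean error has the rate $\beta^n$ of the value function. For $1/2<a\le 1$, the largest possible dimension of the slow set, taken as a supremum over these programs, is exactly $l+1-1/a$.

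When mean accuracy is the goal, the number of iterations that must be prescribed in advance is asymptotically half of that given by the uniform bound. The uniform bound of [9] remains the relevant one when every state matters or when complementarity fails.

## A Appendix

The shock $z$ is omitted from the notation when it is fixed. We write $u^+=u\vee0$.

**Lemma A.1** *Assume Hypotheses 1 and 2. Let $V\in\mathcal S$ and $U\in C(X\times Z)$, with $p=U-V$ increasing. Put $\Delta=TU-TV$, and let $x\le x'$.*

*(a) If $y\in G_U(x)$ and $y'\in G_V(x')$, then*

$$\Delta(x')-\Delta(x)\ge c\,(x'-x)\cdot(y-y')^++TV(x)-\phi_V(x,y\wedge y').$$

*In particular, $\Delta$ is increasing.*

*(b) $\omega_\Delta(z)\le\beta\int_Z\omega_p(z')\,Q(z,dz')$.*

*(c) If $y\in G_U(x)$ and $y'\in G_V(x)$, then $y\vee y'\in G_U(x)$.*

*(d) If $y\in\Gamma(x)$ and $y'\in\Gamma(x')$, then*

$$c\,(x'-x)\cdot(y-y')^+\le\big(TV(x)-\phi_V(x,y)\big)+\big(TV(x')-\phi_V(x',y')\big).$$

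**Proof:** Let $y\in\Gamma(x)$, $y'\in\Gamma(x')$ and $s=(y-y')^+$. Then $y\vee y'=y'+s\in\Gamma(x')$ and $y\wedge y'=y-s\in\Gamma(x)$. Hypothesis 2 gives

$$F(x',y\vee y')+F(x,y\wedge y')\ge F(x,y)+F(x',y')+c\,(x'-x)\cdot s.$$

Since $\bar p$ is increasing and $\bar V$ is supermodular,

$$\bar U(y\vee y')-\bar U(y)\ge\bar V(y\vee y')-\bar V(y)\ge\bar V(y')-\bar V(y\wedge y').$$

Combining the two,

$$\phi_U(x',y\vee y')+\phi_V(x,y\wedge y')\ge\phi_U(x,y)+\phi_V(x',y')+c\,(x'-x)\cdot s.\tag{2}$$

Part (a) follows from (2) and $TU(x')\ge\phi_U(x',y\vee y')$. Part (c) follows by taking $x'=x$, and part (d) by taking $U=V$. Finally, $\beta\bar p(0)\le\phi_U-\phi_V\le\beta\bar p(\mathbf 1)$, so $\Delta$ lies between the same bounds. This gives (b). ∎

**Proof of Lemma 3.1**

Let $V\in\mathcal S$. The function $\phi_V$ is supermodular in $(x,y)$, because $x\cdot y$ is. For any $x,x'$, choose $y\in G_V(x)$ and $y'\in G_V(x')$. Then

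$$TV(x\vee x')+TV(x\wedge x')\ge\phi_V(x\vee x',y\vee y')+\phi_V(x\wedge x',y\wedge y')\ge TV(x)+TV(x').$$

So $T\mathcal S\subset\mathcal S$. As $\mathcal S$ is closed and contains $0$, it contains $v$.

Now let $V,W\in\mathcal S$ with $[V-W]<\infty$. Write $W-V=p-q$ with $p,q$ continuous and increasing, and set

$$U=V+p=W+q,\qquad M=(TU-TV)+(TU-TW).\tag{3}$$

By Lemma A.1(a),(b), both terms of $M$ are increasing, and

$$\omega_M(z)\le\beta\max_{z'}\big(\omega_p(z')+\omega_q(z')\big).\tag{4}$$

Their difference is $TW-TV$. Taking the infimum over $p,q$ proves the first inequality.

For the second, fix $z$ and $i$. Let $x(t)$, $0\le t\le1$, be a segment with $x_i(t)=t$ and all other coordinates constant. Choose a point of $G_V(x(t))$ for each $t$, and call its $i$-th coordinate $\gamma_V(t)$. Define $\gamma_W$ in the same way.

By Lemma A.1(d), $y_i\le y_i'$ whenever $t<t'$, $y\in G_V(x(t))$ and $y'\in G_V(x(t'))$. Hence $\gamma_V$ is increasing. At each of its continuity points in $(0,1)$, all elements of $G_V(x(t))$ have $i$-th coordinate $\gamma_V(t)$. The same holds for $W$.

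Let $t\in(0,1)$ be a continuity point of both functions. Applying Lemma A.1(c) twice, we find $y\in G_U(x(t))$ with $y_i\ge\max\{\gamma_V(t),\gamma_W(t)\}$. For $t'>t$, Lemma A.1(a) gives

$$\frac{M(x(t'))-M(x(t))}{t'-t}\ge c\big(y_i-\gamma_V(t')\big)^++c\big(y_i-\gamma_W(t')\big)^+.$$

As $t'\downarrow t$, the right side tends to $c\,(2y_i-\gamma_V(t)-\gamma_W(t))\ge c\,|\gamma_V(t)-\gamma_W(t)|$. The integral of the derivative of an increasing function is at most its total increase. Using (4) and taking the infimum over $p,q$, we obtain

$$\int_0^1|\gamma_V(t)-\gamma_W(t)|\,dt\le\frac\beta c\,[V-W].\tag{5}$$

Integrate over the other coordinates, sum over $i$, and use $|y-y'|\le\sum_i|y_i-y_i'|$. ∎

The main theorem needs two more lemmas.

**Lemma A.2** *If $f\in\mathcal S$ is concave, then $[f]\le(4l+2)\|f\|$.*

**Proof:** Put $f_i(t,z)=f(t\mathbf e_i,z)$ and $q_i(t,z)=\max_{s\le t}f_i(s,z)-f_i(t,z)$. The function $q_i$ is continuous and takes values in $[0,2\|f\|]$. It is increasing in $t$, because $f_i$ is concave. The function $f_i+q_i$ is also increasing.

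Supermodularity at the points $x$ and $(x_i+h)\mathbf e_i$, with $h>0$, gives

$$f(x+h\mathbf e_i)-f(x)\ge f_i(x_i+h)-f_i(x_i).$$

Therefore $q(x,z)=\sum_iq_i(x_i,z)$ and $p=f+q$ are both increasing. Finally,

$$\omega_p+\omega_q=f(\mathbf 1)-f(0)+2\omega_q\le(4l+2)\|f\|.\qquad∎$$

**Lemma A.3** *Assume Hypotheses 1, 2 and 3. Let $V,W\in\mathcal S$ be strongly concave with modulus $\eta$, with policies $g_V,g_W$. For every $z$ and every integer $m\ge1$, the set*

$$\Big\{x:\ |g_V(x,z)-g_W(x,z)|\ge\frac{2c\sqrt l}{\beta\eta m}\Big\}$$

*can be covered by at most*

$$l\,m^{l-1}\Big(1+\frac{2\beta^2\eta}{c^2}\,m^2\,[V-W]\Big)$$

*cubes of side $1/m$.*

**Proof:** We may assume $[V-W]<\infty$. Take $U$ and $M$ as in (3), and put $h=1/m$. The function $\phi_V(x,\cdot)$ is strongly concave with modulus $\beta\eta$ on the convex set $\Gamma(x)$. Hence, by [9, Lemma A.3],

$$TV(x)-\phi_V(x,u)\ge\frac{\beta\eta}2|u-g_V(x)|^2\qquad\text{for all }u\in\Gamma(x),$$

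and likewise for $W$.

Suppose that $x$ and $x'=x+h\mathbf e_i$ lie in $X$, and take $y\in G_U(x)$. Set

$$s=(y-g_V(x'))_i^+,\qquad s'=(y-g_W(x'))_i^+,$$

$$A=y_i-s-g_V(x)_i,\qquad A'=y_i-s'-g_W(x)_i.$$

Lemma A.1(a), applied to both terms of $M$, gives

$$M(x')-M(x)\ge ch(s+s')+\frac{\beta\eta}2(A^2+A'^2).$$

Let $e=|g_V(x)_i-g_W(x)_i|$ and $r=|A-A'|$. Then $e\le r+s+s'$ and $A^2+A'^2\ge r^2/2$. Thus

$$M(x')-M(x)\ge che-chr+\frac{\beta\eta}4r^2\ge che-\frac{c^2h^2}{\beta\eta}.\tag{6}$$

Divide $X$ into the cubes $h(j+[0,1]^l)$, with $j\in\{0,\dots,m-1\}^l$. At most $lm^{l-1}$ of them have a coordinate of $j$ equal to $m-1$.

Suppose that one of the remaining cubes contains a point $x$ of the set in the statement. For some $i$ we have $e\ge2ch/(\beta\eta)$ at $x$. Since $M$ is increasing, (6) yields

$$M\big(h(j+2\cdot\mathbf 1)\big)-M(hj)\ge\frac{c^2h^2}{\beta\eta}.$$

The indices $j$ lie on at most $lm^{l-1}$ lines parallel to $\mathbf 1$. On each line the differences on the left are nonnegative and add up to at most $2\omega_M$. So there are at most $2lm^{l-1}\omega_M\,\beta\eta m^2/c^2$ such cubes. Use (4) and take the infimum over $p,q$. ∎

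**Proof of the main theorem**

Lemmas 3.1 and A.2 give

$$[v-v_n]\le\beta^n\big([v]+[v_0]\big)\le(4l+2)\Big(\frac{\|F\|}{1-\beta}+\|v_0\|\Big)\beta^n.\tag{7}$$

The integral bound follows from Lemma 3.1. It implies that $\sum_nn^{-2}\beta^{-n}|g-g_n|$ is integrable in $x$. The terms of this series therefore tend to zero almost everywhere, which completes (i).

For (ii), let $m_n$ be the least integer not smaller than $2c\sqrt l\,\beta^{-an}/(\beta\eta)$. Then $\beta^n=O(m_n^{-1/a})$. By Lemma A.3 and (7), the set $\{x:|g-g_n|\ge\beta^{an}\}$ is covered by

$$N_n=O\big(m_n^{l-1}+m_n^{l+1-1/a}\big)=O\big(m_n^{l+1-1/a}\big)$$

cubes of side $1/m_n$.

For each $n_0$, the cubes with $n\ge n_0$ cover $S_a(z)$. If $s>l+1-1/a$, then $\sum_nN_nm_n^{-s}<\infty$, because $m_n$ grows geometrically. Letting $n_0\to\infty$ shows that the $s$-dimensional Hausdorff measure of $S_a(z)$ is zero. ∎

**Proof of Theorem 3.2**

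The integral bound follows from Lemma 3.1, since $[v-v_n]\le\beta^n[v]$. In case (i), $TV$ is increasing for every $V$. So $v$ is increasing and $[v]\le2\|v\|$. In case (ii), $v=Tv$ is $L$-Lipschitz in $x$. We may then take $p=\frac12(L\sum_ix_i+v)$ and $q=\frac12(L\sum_ix_i-v)$. ∎

**Proof of Theorem 3.3**

It suffices to treat $l=1$. For larger $l$, use the return $\sum_iF(x_i,y_i)$, which separates by coordinates, and the set $K\times[0,1]^{l-1}$, whose dimension is $\dim_HK+l-1$.

*Step 1: the model.* Let $F$ be given by (1). The function $F-xy$ is a function of $x$ plus a function of $y$, so Hypothesis 2 holds with $c=1$. Expanding (1),

$$F(x,y)=-\frac{\sqrt\beta}2\Big(y-\frac x{\sqrt\beta}\Big)^2-\frac\eta2x^2-\frac\kappa\beta\int_0^x\pi(s)\,ds+\text{an affine function},$$

where $\eta=\big((1-\sqrt\beta)^2-\kappa\big)/\beta>0$. Since $\pi$ is increasing, Hypothesis 3 holds.

Let $x_0\in K$. Then $\pi(x_0)=x_0$ is a subgradient of $\int_0^x\pi$ at $x_0$. It follows that

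$$F(x,y)\le F(x_0,x_0)-P'(x_0)(x-x_0)+\beta P'(x_0)(y-x_0).$$

Along any path from $x_0$, the discounted sum of the last two terms telescopes to zero. The constant path is therefore optimal, and $g(x_0)=x_0$.

*Step 2: the finite-horizon path.* Fix $n\ge1$ and $x_0\in K\cap[0,1/2]$. In the rest of this proof, subscripts on $x$ denote time. Let $x_1,\dots,x_{n+1}$ maximize $\sum_{t=0}^n\beta^tF(x_t,x_{t+1})$, so that $x_1=g_n(x_0)$. Put

$$u_t=x_{t+1}-x_t,\qquad s_t=x_t-x_0.$$

We must bound $s_1=g_n(x_0)-g(x_0)$ from below.

The function $\pi$ is right-continuous. The right derivative of the objective in each $x_t<1$ is nonpositive, which gives

$$u_{t-1}\ge\beta u_t+\kappa\big(x_t-\pi(x_t)\big)\qquad\text{if }1\le t\le n\text{ and }x_t<1,\tag{8}$$

$$u_n\ge(1-\sqrt\beta)(1+x_{n+1})\qquad\text{if }x_{n+1}<1.\tag{9}$$

If $x_t=1$, then $u_{t-1}\ge0$ trivially. Since $\pi(x)\le x$, backward induction shows that $u_t\ge0$ for all $t$. Thus $(s_t)$ is increasing.

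Let $s^*=\min\{1/2,\,1-\sqrt\beta\}$. Either $x_{n+1}=1$ or (9) applies, and in both cases $s_{n+1}\ge s^*$. Let $t^*\le n+1$ be the first time with $s_t\ge s^*$. Then (8) holds for $1\le t<t^*$.

*Step 3: growth estimates.* For $\theta\in(1/2,1]$ define

$$k(\theta)=(1-\beta^\theta)(1-\beta^{1-\theta}),\qquad H(\theta)=\frac1{1-\beta^{2\theta-1}}.$$

We have $k(1)=0$, $k(\theta)<(1-\sqrt\beta)^2$ and $H(\theta)\ge H(1)$. Call a time $t$, with $1\le t<t^*$, *$\theta$-slow* if

$$\kappa\big(x_t-\pi(x_t)\big)\ge k(\theta)s_t.$$

Every such $t$ is $1$-slow. With $\Lambda=\beta^{-\theta}$ and $\lambda=\beta^{\theta-1}$, inequality (8) at a $\theta$-slow time implies

$$s_{t+1}-\lambda s_t\le\Lambda(s_t-\lambda s_{t-1}).$$

Suppose that $t_0,\dots,t_0+r-1$ are $\theta$-slow. Since $s_{t_0-1}\ge0$, we get $s_{t_0+i}-\lambda s_{t_0+i-1}\le\Lambda^is_{t_0}$ for $1\le i\le r$. Hence

$$s_{t_0+r}\le s_{t_0}\sum_{i=0}^r\lambda^{r-i}\Lambda^i\le H(\theta)\,\beta^{-\theta r}s_{t_0}.\tag{10}$$

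Taking $\theta=1$, $t_0=1$ and $r=t^*-1\le n$ gives

$$s_1\ge(1-\beta)s^*\beta^n>0.$$

With $K=[0,1]$ this proves (i).

Next let $s_1<\alpha<\alpha'\le s^*$. Suppose that all times with $s_t\in[\alpha,\alpha')$ are $\theta$-slow, and let $r\ge0$ be their number. Let $t_0\ge2$ be the first time with $s_{t_0}\ge\alpha$. One step of (10), with $\theta=1$, gives $s_{t_0}\le H(1)\alpha/\beta$. As $s_{t_0+r}\ge\alpha'$, a second use of (10) gives

$$\beta^{-\theta r}\ge\frac{\beta}{H(1)H(\theta)}\,\frac{\alpha'}{\alpha}.\tag{11}$$

*Step 4: the Cantor set.* Since $2-d>1/a$, we can choose $\theta\in(1/2,1)$ and $\sigma'$ with

$$\sigma:=\frac{1-d}\theta+d>\sigma'>\frac1a.$$

Choose $\kappa$ with $k(\theta)<\kappa<(1-\sqrt\beta)^2$, and put $B=\kappa/(\kappa-k(\theta))>1$. For an integer $N$, put $\rho=N^{-1/d}$. Since $d<1$, for all large $N$ we have

$$4BN\rho<1\qquad\text{and}\qquad\frac1{4N}\le s^*.$$

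Let $K$ be the invariant set of the maps $x\mapsto\rho x+i/(2N)$, for $i=0,\dots,N-1$. These maps send $[0,1/2]$ onto disjoint subintervals of itself. Therefore $0\in K\subset[0,1/2]$ and $\dim_HK=\log N/\log(1/\rho)=d$ (see [5, Theorem 9.3]).

The intervals of generation $j$ have length $\rho^j/2$, and they are at least $\rho^{j-1}/(4N)$ apart. Hence

$$\pi(x_0+s)\le x_0+\rho^j\qquad\text{for }0\le s<\rho^{j-1}/(4N).$$

For $j\ge1$ consider the intervals

$$Y_j=\Big[B\rho^j,\ \frac{\rho^{j-1}}{4N}\Big),\qquad Y_j'=\Big[\frac{\rho^j}{4N},\ B\rho^j\Big).$$

They are nonempty, pairwise disjoint and contained in $[0,s^*)$. If $s_t\in Y_j$, then

$$\kappa\big(x_t-\pi(x_t)\big)\ge\kappa(s_t-\rho^j)\ge\kappa(1-1/B)s_t=k(\theta)s_t,$$

so $t$ is $\theta$-slow.

*Step 5: counting the periods.* Let $J\ge0$ be the largest integer with $s_1<B\rho^J$. Then $s_1\ge\rho^{J+1}$. For $1\le j\le J-1$ we have $s_1<B\rho^{j+1}<\rho^j/(4N)$. So (11) applies to $Y_j$ with exponent $\theta$, and to $Y_j'$ with exponent $1$.

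The ratios of the endpoints of these two intervals are $\rho^{-(1-d)}/(4B)$ and $4B\rho^{-d}$. Thus the number $R_j$ of times with $s_t\in Y_j\cup Y_j'$ satisfies

$$R_j\log(1/\beta)\ge\sigma\log(1/\rho)-C_0,$$

where $C_0$ depends only on $\beta$, $\theta$ and $\kappa$. Fix $N$ so large that the right side is at least $\sigma'\log(1/\rho)$.

All these times lie in $\{1,\dots,n\}$, so $\sum_jR_j\le n$. This gives $\beta^n\le\rho^{\sigma'(J-1)}$, which also holds trivially if $J\le1$. Consequently,

$$g_n(x_0)-g(x_0)=s_1\ge\rho^{J+1}\ge\rho^2\beta^{n/\sigma'}.$$

Since $1/\sigma'<a$, the last quantity exceeds $\beta^{an}$ for all large $n$, uniformly in $x_0\in K$. This proves (ii). ∎

**Proof of Proposition 4.1**

Put $W=\tilde v_n$, and use the segment $x(t)$ and the functions $\gamma_v,\gamma_W$ from the proof of Lemma 3.1. Extend $\gamma_W$ by $0$ for $t<0$ and by $1$ for $t>1$.

Let $y\in\widetilde G_n(x(t))$ and $b>0$. Apply Lemma A.1(d) to the pairs of states $x(t)\le x(t+b)$ and $x(t-b)\le x(t)$. This gives

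$$\gamma_W(t-b)-\frac\tau{cb}\le y_i\le\gamma_W(t+b)+\frac\tau{cb},$$

where the relevant inequality is trivial if $t+b$ or $t-b$ lies outside $[0,1]$. Therefore

$$|y_i-\gamma_W(t)|\le\gamma_W(t+b)-\gamma_W(t-b)+\frac\tau{cb}.$$

The integral of the right side over $[0,1]$ is at most $2b+\tau/(cb)$, whose infimum over $b$ is $\sqrt{8\tau/c}$. Add (5) for the pair $v,W$, integrate over the other coordinates, and sum over $i$. This proves the first bound.

The second bound follows by induction from

$$[v-\tilde v_{n+1}]\le[Tv-T\tilde v_n]+\varepsilon\le\beta[v-\tilde v_n]+\varepsilon.\qquad∎$$

**Proof of Theorem 4.2**

The linear operator $I_h$ preserves increasing functions and their values at $0$ and $1$. Hence $[I_hw]\le[w]$. By Lemma 3.1,

$$[v-\tilde v_{n+1}]\le[v-I_hv]+[I_h(Tv-T\tilde v_n)]\le[v-I_hv]+\beta[v-\tilde v_n].\tag{12}$$

On each cell of the grid, $w=v-I_hv$ is concave and vanishes at the endpoints. It lies below its two tangents at those endpoints. Its maximum on the cell is therefore at most $h/4$ times the decrease of the slope of $v$ across the cell. These decreases add up to at most $2L$.

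Let $p(x,z)$ be the sum of the maxima of $w(\cdot,z)$ over the cells to the left of $x$, plus its running maximum up to $x$ in the cell containing $x$. Then $p$ and $q=p-w$ are continuous and increasing, and $\omega_p=\omega_q\le Lh/2$. Thus $[v-I_hv]\le Lh$.

Also $[v]\le L$, by the decomposition used for Theorem 3.2(ii). Now (12) gives

$$[v-\tilde v_n]\le L\beta^n+\frac{Lh}{1-\beta},$$

and the first bound of Proposition 4.1 completes the proof. ∎

## References

[1] Amir, R., L. J. Mirman and W. R. Perkins, *One-Sector Nonclassical Optimal Growth: Optimality Conditions and Comparative Dynamics,* International Economic Review Vol. 32, pp. 625–644, 1991.

[2] Bray, R. L., *Strong Convergence and Dynamic Economic Models,* Quantitative Economics Vol. 10, pp. 43–65, 2019.

[3] Crandall, M. G. and L. Tartar, *Some Relations between Nonexpansive and Order Preserving Mappings,* Proceedings of the American Mathematical Society Vol. 78, pp. 385–390, 1980.

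[4] Dechert, W. D. and K. Nishimura, *A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function,* Journal of Economic Theory Vol. 31, pp. 332–354, 1983.

[5] Falconer, K., *Fractal Geometry: Mathematical Foundations and Applications,* 2nd ed., Wiley, 2003.

[6] Hopenhayn, H. A. and E. C. Prescott, *Stochastic Monotonicity and Stationary Distributions for Dynamic Economies,* Econometrica Vol. 60, pp. 1387–1406, 1992.

[7] Li, H., *Numerical Policy Error Bounds for η-Concave Stochastic Dynamic Programming with Non-interior Solutions,* Computational Economics Vol. 46, pp. 171–187, 2015.

[8] Li, H. and J. Stachurski, *Solving the Income Fluctuation Problem with Unbounded Rewards,* Journal of Economic Dynamics and Control Vol. 45, pp. 353–365, 2014.

[9] Maldonado, W. L. and B. F. Svaiter, *On the Accuracy of the Estimated Policy Function Using the Bellman Contraction Method,* version of September 27, 2001.

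[10] Maldonado, W. L. and B. F. Svaiter, *Hölder Continuity of the Policy Function Approximation in the Value Function Approximation,* Journal of Mathematical Economics Vol. 43, pp. 629–639, 2007.

[11] Santos, M., *Accuracy of Numerical Solutions Using the Euler Equation Residuals,* Econometrica Vol. 68, pp. 1377–1402, 2000.

[12] Santos, M. and J. Vigo-Aguiar, *Analysis of a Numerical Dynamic Programming Algorithm Applied to Economic Models,* Econometrica Vol. 66, pp. 409–426, 1998.

[13] Stachurski, J., *Continuous State Dynamic Programming via Nonexpansive Approximation,* Computational Economics Vol. 31, pp. 141–160, 2008.

[14] Stokey, N. and R. Lucas with E. Prescott, *Recursive Methods in Economic Dynamics,* Harvard University Press, 1989.

[15] Topkis, D. M., *Minimizing a Submodular Function on a Lattice,* Operations Research Vol. 26, pp. 305–321, 1978.
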